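# Advertising Campaigns under Arbitrary Local Diffusion: A Sharp Learnability Threshold between Poisson and Log-normal Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser runs one campaign of $T$ rounds. In each round it sees a context, seeds some influencers, and observes the number of newly activated users. We ask when the campaign can be nearly optimal if the diffusion mechanism is unknown and may remember earlier rounds. We allow every *local* mechanism: a cascade draws a random set of users and rewrites their hidden states in an arbitrary way, and each user takes part in a bounded expected number of cascades during the campaign. Contexts are i.i.d. from a finite set.

Suppose that the number $X$ of users in a cascade has a bounded moment $\mathbb E e^{\psi(X)}$, with a corresponding bound for the cascades containing any given user, where $\psi$ is concave and regular. For fixed numbers of influencers and contexts, and a large enough moment bound, we prove that the minimax regret against an oracle that knows the mechanism and sees all states is $o(T)$ if and only if
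$$\sum_j\sqrt{\psi(2^j)/2^j}=\infty .$$
Thus Poisson tails are learnable and log-normal tails are not. For exponential tails the minimax regret is $T\exp(-\Theta(\sqrt{\log T}))$. The guarantees are statistical, and no efficient algorithm is claimed.

## 1 Introduction

Influence maximization [1] chooses the seeds of a diffusion under a given stochastic model. An advertiser seldom knows the network or the model. This has led to *diffusion-model independent* methods, which learn how to use a few influencers while the campaign is running [2, 3].

Iacob, Cautis and Maniu [3] added contexts and fatigue to this setting. They proposed two algorithms, one for Poisson rewards and one for log-normal rewards. They state a confidence interval for the first and a regret bound at logarithmic scale for a variant of the second. Neither result compares the number of users reached with that of the best campaign.

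These methods also retain a strong modeling assumption: a user's response does not depend on what happened to that user, or to their neighbors, in earlier rounds. Real users tire of a message, stop relaying it, or adopt it only after several friends have. Once such effects are allowed, rewards need not diminish and the order of the seedings matters. Mistakes can be permanent, and the population cannot be reset. It is then unclear whether anything can be learned in time to be useful.

*Contribution.* We determine when it can. The model (Section 3) places no restriction on what a cascade does to the users it involves. It bounds only how many users a cascade involves, through a tail profile $\psi$, and how often a given user is involved. There are $a\ge2$ possible seed sets and $d$ possible contexts, and the contexts are i.i.d. Regret is measured against the optimal adaptive campaign, with no approximation factor. The lower bounds require the constant in the moment bounds to be large enough.

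1. **A sharp threshold.** For fixed $a$ and $d$, regret $o(T)$ is achievable exactly when $\sum_j\sqrt{\psi(2^j)/2^j}$ diverges (Theorems 1 and 2). The algorithm uses only the contexts and the rounds' rewards. The impossibility holds even if the activated users are identified.
2. **The rate for exponential tails.** The regret is at most $CT\exp(-c\sqrt{\log T/\log(ad)})$, whatever the number of users or hidden states. For fixed $d$, the exponent is optimal up to a constant factor when $a$ is fixed and when $a\ge\log T$ (Theorems 1 and 3).
3. **The price of model independence.** With two influencers and two contexts, knowing that activations are independent and memoryless would improve this exponent by at most a factor $O(\sqrt{\log\log T})$ (Theorem 3).

The threshold comes from quasi-analyticity. Suppose that each cascade is carried out only with probability $s$. A short pilot reveals the derivatives at $s=0$ of the value of every possible campaign. The tail of the cascades decides whether these derivatives determine the value at $s=1$.

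## 2 Main Related Work

Bubeck, Ernst and Garivier [4] proved regret $O(\sqrt{KT\log T})$ for discovering distinct items from $K$ i.i.d. sources with disjoint supports. Lagrée et al. [2] adapted their Good–Turing approach to influencers, with an analysis for disjoint audiences and independent activations. The work of [3] adds contexts and is our starting point. In online influence maximization without persistence [5, 6], every round starts from a fresh network. Rotting bandits [7, 8] let an arm's reward decrease with its own use. For environments with unrestricted memory, sublinear regret is impossible [9].

Extrapolating a discovery curve goes back to Good and Toulmin. See [10] for one population and [11] for several, including its use to allocate future samples. These estimators need independent samples and repeat counts. Under network interference, Cortez, Eichhorn and Yu [12] extrapolate population totals in the treatment probability, assuming outcomes of low polynomial degree.

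Our expansion in words is a discrete Chen–Fliess series [13]. Sussmann [14] showed that a single input can distinguish all distinguishable states of an analytic system, and our pilot is a quantitative construction in that spirit. Sattar et al. [15] identify partially observed bilinear systems from one trajectory under a stability assumption, which an irreversible campaign does not satisfy.

We also borrow the backward exploration of ancestors from interacting particle systems [16], Taylor approximation after a change of variable [17], the determinant argument of linear bandits [18], and Ingham's construction of compactly supported functions [19]. To our knowledge, neither the threshold nor the regret bounds were known.

## 3 Problem Statement

| Symbol | Meaning |
|---|---|
| $T,\ a,\ d$ | numbers of rounds, seed sets and contexts |
| $\sigma_t$ | hidden states of all basic nodes after round $t$ |
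| $A_t,\ r_t$ | footprint and reward of round $t$ |
| $\psi,\ \Lambda$ | tail profile and moment bound |
| $q=1+d(a-1)$ | number of basic rules |
| $J_u(\sigma)$ | expected reward of plan $u$ started from $\sigma$ |

*Table 1: Summary of notations.*

There are $K$ influencers, of which $L$ are seeded per round, so there are $a=\binom KL\ge2$ seed sets. There is an unknown finite set of basic nodes (users). Each has a hidden state in a finite set, and the initial configuration $\sigma_0$ is unknown.

A *cascade* consists of three objects:

- a set $A$ of nodes, called its *footprint*;
- a map that rewrites the states on $A$ as a function of the states on $A$;
- a reward in $[0,|A|]$ that is also a function of the states on $A$.

The number of newly activated nodes is such a reward, and it is the reward in all our lower bounds.

In round $t$, a context $Y_t\in[d]$ is drawn i.i.d. from an unknown law. The agent sees it and chooses a seed set $I_t$. A fresh cascade is drawn from an unknown law $\mathsf P(\cdot\mid I_t,Y_t)$ and applied to $\sigma_{t-1}$. The agent observes only the reward $r_t$.

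A *tail profile* is a continuous concave function $\psi$ on $[0,\infty)$ with $\psi(0)=0$, differentiable on $(0,\infty)$, such that $x\psi'(x)$ is non-decreasing and tends to infinity. In particular $\psi(x)/\log x\to\infty$. An environment is *$(\psi,\Lambda)$-local* if, under every law $\mathsf P(\cdot\mid I,y)$ and for every node $j$,
$$\mathbb E\,e^{\psi(|A|)}\le\Lambda,\qquad \mathbb E\big[e^{\psi(|A|)}\mathbb 1\{j\in A\}\big]\le\Lambda/T. \tag{1}$$

**Problem 1 (Model-independent contextual campaign).** Let $\mathrm{OPT}$ be the largest expected total reward of a policy that knows the environment and observes all states. Determine
$$\mathcal R_T=\inf_{\text{agent}}\ \sup_{(\psi,\Lambda)\text{-local environments}}\Big(\mathrm{OPT}-\mathbb E\sum_{t=1}^Tr_t\Big),$$
where the agent knows $T,K,L,d,\psi$ and $\Lambda$.

The answer depends on
$$S(\psi)=\sum_{j\ge0}\sqrt{\psi(2^j)/2^j}.$$

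*Examples.* Suppose that a seed set activates nodes independently, with probabilities at most $\lambda/T$ that sum to at most $\lambda$. This is the Poisson regime of [3] without its fatigue factor, with arbitrary overlaps and node profiles. It is local with $\psi(x)=\beta x$ and $\Lambda$ depending on $\beta$ and $\lambda$.

These nodes may also start an independent cascade on any graph whose edge probabilities into and out of each node sum to at most $\rho<1$. The footprint is then the set reachable through live edges. To check (1), take $z\in(1,1/\rho)$ and $\beta=\log z-\rho(z-1)>0$. Comparison with a branching process gives $\mathbb E e^{\beta|\mathrm{reach}(B)|}\le z^{|B|}$ for every starting set $B$. Summing over the paths that end at $j$ gives (1) with $\Lambda=(1+\lambda z/(1-\rho z))e^{\lambda(z-1)}$.

Condition (1) concerns footprints only. In these examples we may therefore let earlier adopters block the cascade, let users wear out, or require several exposures before adoption.

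Some bound on the exposure of a node is needed. A node lying in every footprint could record the first seed set and cancel all later rewards if it was the wrong one. In particular, an arbitrary fatigue function of an influencer's total number of selections is outside the model.

Throughout, $c,C,C_1,\dots$ denote positive constants that depend only on $\psi$ and $\Lambda$, unless stated otherwise. Set
$$\kappa=\Lambda\sup_{x\ge0}xe^{-\psi(x)/2},\qquad\theta=e^{-\kappa}/2 .$$
Then $\mathbb E[|A|e^{\psi(|A|)/2}\mathbb 1\{j\in A\}]\le\kappa/T$. Also $\mathbb E|A|^2\le C$ and $\mathrm{OPT}\le CT$.

## 4 PILOT Algorithm

The algorithm plays a short fixed sequence, fits a linear regression to its cumulative rewards, and extrapolates the fit to every possible campaign.

### 4.1 Expansion in Words

A *rule* $\pi$ maps contexts to seed sets, and a *plan* is a sequence of at most $T$ rules. Let $P_\pi$ be the Markov operator of one round under $\pi$, acting on functions of the configuration. Let $\Delta_\pi=P_\pi-\mathrm{Id}$, and let $g_\pi(\sigma)$ be the mean reward of that round. The value of a plan $u$ is
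$$J_u=\sum_tP_{u_1}\cdots P_{u_{t-1}}g_{u_t}.$$

Fix a seed set $I_0$. The *basic rules* are the constant rule $b_0\equiv I_0$ and the rules that differ from it on exactly one context. There are $q=1+d(a-1)$ of them.

Suppose $\pi$ differs from $b_0$ on $k$ contexts. Its cascade law is then the sum of the laws of the $k$ corresponding basic rules, plus $1-k$ times the law of $b_0$. Hence
$$\Delta_\pi=\sum_bx_b(\pi)\Delta_b,\qquad g_\pi=\sum_bx_b(\pi)g_b,$$
with known coefficients $|x_b(\pi)|\le q$.

For a word $w=w_1\dots w_l$ of basic rules, define
$$c_w=\Delta_{w_1}\cdots\Delta_{w_{l-1}}g_{w_l},\qquad \varphi_w(u)=\sum_{t_1<\dots<t_l}\ \prod_{i=1}^lx_{w_i}(u_{t_i}).$$
Expanding $P=\mathrm{Id}+\Delta$ gives $J_u=\sum_{|w|\ge1}\varphi_w(u)c_w$. The features $\varphi_w(u)$ are known and satisfy $|\varphi_w(u)|\le(qT)^{|w|}$. The coefficients $c_w(\sigma_0)$ are unknown.

### 4.2 The Extrapolation Weights

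Simply truncating this expansion need not give a good approximation, so we reweight it. Real numbers $\gamma_0,\dots,\gamma_m$, with $m\ge1$, are *weights of accuracy $\delta$* if
$$\Big|F(1)-\sum_{l=0}^m\gamma_lF_l\Big|\le\delta\,e^{\theta\psi(k)/2} \tag{2}$$
for every integer $k\ge1$ and every real polynomial $F=\sum_lF_ls^l$ satisfying $|F(s)|\le(|s|+|1-s|)^k$ on $\mathbb C$.

**Lemma 1.** *(a) If $S(\psi)=\infty$, there are weights of every accuracy $\delta>0$.*

*(b) If $\psi(x)=\beta x$, then for every $m$ there are weights of accuracy $Ce^{-cm}$ with $|\gamma_l|\le C^{l+1}$.*

Given weights of accuracy $\delta$, put
$$\tilde J_u=\sum_{1\le|w|\le m}\gamma_{|w|}\varphi_w(u)c_w,\qquad B_l=15^l\sup_{k\ge1}k^{l+1}e^{-\theta\psi(k)}.$$
For a function $f$ of the configuration, let $\mathrm{Lip}(f)$ be the largest change in $f$ caused by changing the state of one node.

**Lemma 2.** *In a local environment, for every plan $u$ and every word $w$ of length $1\le l\le T$:*

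*(a) $\mathrm{Lip}(J_u)\le C$;*

*(b) $\|J_u-\tilde J_u\|_\infty\le C\delta T$ and $\mathrm{Lip}(J_u-\tilde J_u)\le C\delta$;*

*(c) $\|c_w\|_\infty\le CB_lT^{1-l}$ and $\mathrm{Lip}(c_w)\le CB_lT^{-l}$.*

### 4.3 The Pilot

For a word $U$ and an integer $h\ge1$, let $U^h$ be the plan that repeats each letter of $U$ for $h$ rounds. Let $\Phi(U)$ be the vector with coordinates $h^{-|w|}\varphi_w(U^h)$ for $|w|\le2m$. The coordinate of the empty word is $1$.

**Lemma 3.** *For all $m,h\ge1$ one can construct a word $U$ of length at most $n=q^{14m}$, and at most $n$ prefixes $U^{(i)}$ of it, such that*
$$\sum_i\Phi(U^{(i)})\Phi(U^{(i)})^{\top}\succeq q^{-Cm^2}\,\mathrm{Id}.$$

**Algorithm 1: PILOT**

1. **Input:** weights $\gamma_0,\dots,\gamma_m$ and a block length $h$ with $nh\le T$.
2. Play $U^h$. Record the cumulative reward $R_i$ at the end of each prefix $U^{(i)}$.
3. Compute $\hat v=\arg\min_v\sum_i(R_i-\langle v,\Phi(U^{(i)})\rangle)^2$.
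4. Among plans of length $T$, find a maximizer $\hat u$ of
$$\hat J_u=\sum_{1\le|w|\le m}\gamma_{|w|}\varphi_w(u)\,h^{-|w|}\hat v_w .$$
5. Play $\hat u$ from its beginning until the campaign ends.

The regression has degree $2m$, although step 4 uses only degree $m$. The extra degrees make the truncation error small enough to survive the poor conditioning of the design.

### 4.4 Theoretical Analysis

The oracle is adaptive, but it gains little over the best plan. Let
$$\Gamma=q^{C_0m^2}B_{2m+1}\big(1+\max_l|\gamma_l|\big),$$
where $C_0$ is a sufficiently large constant.

**Lemma 4.** *In a local environment, the total reward of a fixed plan has variance at most $CT$. If $m\le T$, then*
$$\mathrm{OPT}\le\max_{|u|=T}J_u(\sigma_0)+C\delta T+\Gamma\sqrt T .$$

**Theorem 1.** *With suitable inputs, PILOT achieves the following bounds uniformly over $(\psi,\Lambda)$-local environments.*

*(a) If $S(\psi)=\infty$ and $a,d$ are fixed, its regret is $o(T)$.*

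*(b) If $\psi(x)=\beta x$, then for all $T,a,d$ its regret is at most*
$$CT\exp\Big(-c\sqrt{\log T/\log q}\Big).$$

The proof, in Appendix A, bounds the regression error, transfers it to all plans by Lemma 2, and compares with the oracle by Lemma 4. Vector contexts, as in [3], are handled by discretization.

**Corollary 1.** *Let the contexts be i.i.d. in $[0,1]^d$, with $a,d$ fixed. Assume (1), and that $\mathsf P(\cdot\mid I,y)$ and $\mathsf P(\cdot\mid I,y')$ are within total variation $\Lambda\|y-y'\|_\infty$. If $S(\psi)=\infty$, regret $o(T)$ is achievable. If $\psi(x)=\beta x$, regret $CT\exp(-c(\log T)^{1/3})$ is achievable, with constants depending also on $a$ and $d$.*

## 5 Log-normal and Other Heavy Tails

We now turn to profiles with $S(\psi)<\infty$. They include the log-normal profile $\beta(\log^2(e+x)-1)$ and every stretched exponential $x^\alpha$ with $0<\alpha<1$. A profile of order $x/\log^\alpha x$ has $S(\psi)<\infty$ exactly when $\alpha>2$.

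**Theorem 2.** *If $S(\psi)<\infty$ and $\Lambda\ge3e^{\psi(3)}+1$, then $\mathcal R_T\ge cT$ for all large $T$, all $a\ge2$ and all $d$. This holds even if the identities of the activated nodes are observed.*

This is a worst-case statement about the tails of footprints. It does not contradict guarantees under a parametric log-normal reward model.

Rare large cascades can sense how far the campaign has progressed. The next lemma, proved in Appendix B, shows that their effects can cancel exactly during its first quarter.

**Lemma 5.** *Let $S(\psi)<\infty$ and $n_j=2^j$. There are numbers $\omega_j\ge0$ and $b_{j,x}\in[-1,1]$ with $\sum_j\omega_j(n_j+3)e^{\psi(n_j+3)}<\infty$ such that*
$$f(p)=\sum_j\omega_j\sum_{x=0}^{n_j}b_{j,x}\binom{n_j}{x}p^x(1-p)^{n_j-x}$$
*is continuous and non-negative on $[0,1]$, is not identically zero, and vanishes outside $(1/4,1/2)$.*

### 5.1 Regret Analysis

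*Proof of Theorem 2.* Give $I_0$ the sign $+1$ and every other seed set the sign $-1$. Draw a hidden sign $\eta$ uniformly. There are $T$ *panel* nodes with states in $\{0,\pm1\}$, initially $0$, and $T^2$ *target* nodes. All samples below are uniform and independent, with replacement. For a small constant $c_1>0$, a round proceeds as follows.

1. With probability $c_1\omega_j$, sample $n_j$ panel nodes. If $x$ of them are non-zero, set $b=b_{j,x}$. If no index $j$ is chosen, set $b=0$.
2. Sample a panel node, whose state we call $y$, and a target. Activate the target with probability $(1+\eta by)/2$.
3. Sample a panel node. If its state is $0$, replace it by the sign of the current seed set.

The footprint consists of $3$ or $n_j+3$ sampled nodes, so (1) holds when $c_1$ is small.

Let $p_t$ be the fraction of non-zero panel nodes before round $t$, and let $e_t$ be the fraction in state $-\eta$. The process $(p_t)$ does not depend on the agent. Given the past, the target is activated with probability
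$$\tfrac12+\tfrac{c_1}2f(p_t)(p_t-2e_t).$$
Always playing the sign $\eta$ gives $e_t=0$. The expected number of repeated targets is at most $1$. The regret is therefore at least $c_1\sum_t\mathbb E[f(p_t)e_t]-1$.

For $t\le t_0=\lfloor T/4\rfloor$ we have $p_t\le1/4$, so the activations are fair coin flips. The agent's choices in these rounds are thus independent of $\eta$ and of the samples in step 3. Given those samples, the mean of $e_t$ is at least $p_{t_0}/2$ for all $t\ge t_0$.

Finally, $p_{\lceil xT\rceil}\to1-e^{-x}$ in probability. Hence
$$\liminf_{T\to\infty}\frac{\mathcal R_T}T\ge\frac{c_1}2(1-e^{-1/4})\int_0^1f(1-e^{-x})\,dx ,$$
which is positive because $1-e^{-1}>1/2$. ∎

## 6 Optimality of the Rate

**Theorem 3.** *Let $\psi(x)=\beta x$, let $\Lambda\ge2\exp(3\beta+e^{3\beta})$, and let $T$ be large.*

*(a) For all $a\ge2$, we have $\mathcal R_T\ge T\exp(-C\sqrt{\log T})$, even if the activated nodes are identified.*

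*(b) For all $a\ge\log T$, we have $\mathcal R_T\ge cT\exp(-C\sqrt{\log T/\log a})$.*

*(c) Let $K=2$, $L=1$ and $d=2$. Restrict to local environments with disjoint audiences whose activations are independent across nodes and rounds, and reveal all activated nodes. The minimax regret is still at least $T\exp(-C\sqrt{\log T\log\log T})$.*

The proof is in Appendix C. For exponential tails and fixed $d$, Theorems 1(b) and 3(b) show that $\mathcal R_T=o(T)$ exactly when $a=T^{o(1)}$. Part (c) shows that regret $T^{1-o(1)}$ is already unavoidable when activations are independent.

## 7 Conclusion

When the exposure of each user is bounded, one campaign can learn a nearly optimal use of its influencers under every local diffusion mechanism, exactly when $S(\psi)=\infty$. Poisson and log-normal tails, the two types considered in [3], lie on opposite sides of this threshold.

The results describe what is possible in principle. The constants deteriorate quickly with $\Lambda$, and step 4 of PILOT is an exhaustive search. For unbounded $a<\log T$, the upper and lower exponents differ by a factor of order at most $\sqrt{\log\log T}$. We do not know whether the exponent in Corollary 1 is optimal.

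## A PILOT – Theoretical Analysis

### A.1 Proof of Lemma 1

**Part (b).** Let $\rho=e^{\theta\beta/2}$ and $\Omega=\{s:|s|+|1-s|<\rho\}$. This is an ellipse containing $0$ and $1$. By the Riemann mapping theorem and a rotation, there is a conformal map $\chi$ from the unit disc onto $\Omega$ with $\chi(0)=0$ and $\chi(\tau)=1$ for some $\tau\in(0,1)$.

For $F$ as in (2), the Taylor coefficients of $F\circ\chi$ have modulus at most $\rho^k=e^{\theta\psi(k)/2}$. Truncating the series of $F(\chi(\tau))=F(1)$ after order $m$ therefore leaves an error of at most $\rho^k\tau^{m+1}/(1-\tau)$. The truncated series equals $\sum_{l\le m}\gamma_lF_l$, where
$$\gamma_l=\sum_{i\le m}\tau^i[z^i]\chi(z)^l,\qquad|\gamma_l|\le\frac{\rho^l}{1-\tau}.$$
Taking real parts gives real weights.

**Part (a).** We use the Denjoy–Carleman theorem [20, Theorem 19.11]. Let $(M_l)$ be positive and log-convex, with $\sum_{l\ge1}M_l^{-1/l}=\infty$. Then a smooth function on $\mathbb R$ with $|G^{(l)}|\le M_l$ for all $l\ge0$ is zero if it vanishes to infinite order at one point.

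For a real polynomial $F$, put $G_F(\xi)=F(\sin^2(\xi/2))$. For $s=\sin^2(\xi/2)$ we have
$$|s|+|1-s|=\cosh(\operatorname{Im}\xi)\le e^{(\operatorname{Im}\xi)^2/2}.$$
If $F$ is as in (2), Cauchy's estimate with radius $\sqrt{l/k}$ gives $|G_F^{(l)}|\le(elk)^{l/2}$ on $\mathbb R$. Define, with $0^0=1$,
$$M_l=(el)^{l/2}\sup_{x\ge1}x^{l/2}e^{-\theta\psi(x)/2},\qquad\|F\|_*=\sup_{l\ge0}\frac{\|G_F^{(l)}\|_\infty}{M_l}.$$
The sequence $(M_l)$ is log-convex, and $\|\cdot\|_*$ is a norm on real polynomials. Every $F$ as in (2) has $\|F\|_*\le e^{\theta\psi(k)/2}$.

We check the divergence condition. Let $L_j=\theta2^j\psi'(2^j)$, which tends to infinity. If $1\le l\le L_j$, then $x^{l/2}e^{-\theta\psi(x)/2}$ is non-increasing beyond $2^j$, so $M_l^{-1/l}\ge(el2^j)^{-1/2}$. For fixed $l$, these lower bounds decrease geometrically in $j$. Therefore
$$4\sum_lM_l^{-1/l}\ge\sum_j\sum_{1\le l\le L_j}(el2^j)^{-1/2}\ge\sum_j\sqrt{\frac{\lfloor L_j\rfloor}{e2^j}} .$$
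The right side diverges if $\sum_j\sqrt{\psi'(2^j)}$ does. By concavity, $\psi(2^j)\le\psi(1)+\sum_{i<j}2^i\psi'(2^i)$, so $S(\psi)\le C+C\sum_i\sqrt{\psi'(2^i)}$. Thus $\sum_lM_l^{-1/l}=\infty$.

Fix $\delta>0$. We claim that for some $m$, we have $|F(1)|\le\delta\|F\|_*$ whenever $F_0=\dots=F_m=0$. Otherwise take a counterexample of norm $1$ for each $m$. By Arzelà–Ascoli, a subsequence of the periodic functions $G_F$ converges with all derivatives. The limit $G$ obeys the bounds $M_l$, vanishes to infinite order at $0$, and has $|G(\pi)|\ge\delta$. This contradicts Denjoy–Carleman.

By Hahn–Banach, the restriction of $F\mapsto F(1)$ to this subspace extends to a functional of norm at most $\delta$ on all polynomials. The difference between $F(1)$ and this extension vanishes on the subspace, so it has the form $\sum_{l\le m}\gamma_lF_l$. This gives (2). ∎

### A.2 Proof of Lemma 2

**Ancestors.** Fix a plan $u$ and a round $t$, and draw its independent cascades, with footprints $A_1,\dots,A_t$. Set $\mathcal C_t=A_t$ and $Z_t=|A_t|$. For $i=t-1,\dots,1$, call $i$ an *ancestor* if $A_i$ meets $\mathcal C_{i+1}$. In that case set $\mathcal C_i=\mathcal C_{i+1}\cup A_i$ and $Z_i=Z_{i+1}+|A_i|$. Otherwise leave both unchanged. Write $\mathcal C=\mathcal C_1$ and $Z=Z_1$. We claim that
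$$\mathbb Ee^{\theta\psi(Z)}\le\Lambda,\qquad\mathbb E\big[e^{\theta\psi(Z)}\mathbb 1\{j\in\mathcal C\}\big]\le e^\kappa\Lambda/T. \tag{3}$$

Let $\theta_i=\frac12(1+\kappa/T)^{i-t}\in[\theta,\frac12]$ and $W_i=e^{\theta_i\psi(Z_i)}$. For $z>0$, concavity gives $\psi(z+x)-\psi(z)\le\min\{\psi(x),\,x\psi(z)/z\}$. Since $e^y-1\le ye^y$,
$$e^{\theta_i(\psi(z+x)-\psi(z))}-1\le\theta_i\frac{\psi(z)}z\,xe^{\psi(x)/2}.$$
Condition on the cascades after $i$, and take a union bound over the at most $Z_{i+1}$ nodes of $\mathcal C_{i+1}$. This gives
$$\mathbb E[W_i\mid\text{later cascades}]\le e^{\theta_i\psi(Z_{i+1})}\big(1+\theta_i\psi(Z_{i+1})\kappa/T\big)\le W_{i+1},$$
which also holds when $Z_{i+1}=0$. As $\mathbb EW_t\le\Lambda$, the first bound in (3) follows.

Next let $\mu_i=\max_j\mathbb E[W_i\mathbb 1\{j\in\mathcal C_i\}]$, so that $\mu_t\le\Lambda/T$. Node $j$ joins at step $i$ only if $A_i$ contains both $j$ and some $j'\in\mathcal C_{i+1}$. Also $W_i\le W_{i+1}e^{\psi(|A_i|)/2}$. Hence
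$$\mu_i\le\mu_{i+1}+\mu_{i+1}\max_j\sum_{j'}\mathbb E\big[e^{\psi(|A_i|)/2}\mathbb 1\{j,j'\in A_i\}\big]\le(1+\kappa/T)\mu_{i+1}.$$
This proves (3).

**Thinning.** For complex variables $s=(s_1,s_2,\dots)$, define
$$J_u(\sigma;s)=\sum_ts_t\big[(\mathrm{Id}+s_1\Delta_{u_1})\cdots(\mathrm{Id}+s_{t-1}\Delta_{u_{t-1}})g_{u_t}\big](\sigma).$$
Since $\mathrm{Id}+s\Delta=(1-s)\mathrm{Id}+sP$, term $t$ is the expectation of the random polynomial
$$F^{(t)}(s)=s_t\sum_{x\in\{0,1\}^{t-1}}r(x)\prod_{i<t}s_i^{x_i}(1-s_i)^{1-x_i}.$$
Here $r(x)$ is the reward of cascade $t$ when, starting from $\sigma$, only the earlier cascades with $x_i=1$ are applied.

By backward induction, $r(x)$ depends only on the $x_i$ of ancestors and on the restriction of $\sigma$ to $\mathcal C$. Summing over each other $x_i$ gives a factor $1$. If $Z=0$, then $F^{(t)}=0$. Otherwise there are at most $Z-1$ ancestors and $0\le r(x)\le Z$. So $F=F^{(t)}$ satisfies
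$$|F(s)|\le k\max_i(|s_i|+|1-s_i|)^k\quad\text{for all }s, \tag{4}$$
with $k=Z$.

Let $\ell$ be a linear functional such that, for every $k\ge1$, we have $|\ell(F)|\le\alpha e^{\theta\psi(k)}$ on all real polynomials satisfying (4). Changing the initial state of node $j$ affects $F^{(t)}$ only if $j\in\mathcal C$. Summing (3) over $t$ therefore gives
$$\big|\ell(J_u(\sigma;\cdot))\big|\le C\alpha T,\qquad\mathrm{Lip}\big(\sigma\mapsto\ell(J_u(\sigma;\cdot))\big)\le C\alpha. \tag{5}$$

**Three functionals.** For (a), let $\ell$ be evaluation at $(1,\dots,1)$. Then $\alpha=C$ is admissible.

For (b), set all $s_i$ equal to one variable $s$. The polynomial $J_u(\sigma;\cdot)$ becomes $\sum_ws^{|w|}\varphi_w(u)c_w(\sigma)$. The functional in (2) maps it to $J_u(\sigma)-\tilde J_u(\sigma)$. Since $k\le Ce^{\theta\psi(k)/2}$, we may take $\alpha=C\delta$.

For (c), take the plan $w^{h'}$ with $h'=\lfloor T/l\rfloor\ge T/(2l)$, and set $s_t=z_i$ throughout block $i$. The coefficient of $z_1\cdots z_l$ is $(h')^lc_w(\sigma)$. Under (4), Cauchy's estimate on the polydisc of radius $l/k$ bounds this coefficient by
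$$k(1+2l/k)^k(k/l)^l\le e^{2l}l^{-l}k^{l+1}.$$
Apply (5), divide by $(h')^l$, and use $2e^2<15$. ∎

### A.3 Proof of Lemma 3

Let $M=2m$ and $Q=q^M\ge4$, so that $n=Q^7$. Identify vectors indexed by words with polynomials in non-commuting variables $X_b$, discarding terms of degree above $M$. Write $X_w$ for the monomial of the word $w$. This algebra has dimension $D\le2Q$.

With $E_b=(1+X_b/h)^h$, we have $\Phi(U)=E_{U_1}E_{U_2}\cdots$. If $|U|\le n$, the degree-$l$ parts of $\Phi(U)$ and $\Phi(U)^{-1}$ have $\ell_1$ norm at most $\binom{nh+l-1}{l}h^{-l}\le n^l$. Both elements therefore have $\ell_1$ norm at most $(2n)^M$.

**Short continuations span the space.** The binomial series gives
$$X_b=\sum_{i=1}^Mh\binom{1/h}{i}(E_b-1)^i,$$
with coefficients of modulus at most $1$. So $X_w$ is a combination, with such coefficients, of at most $2^M$ products of at most $M$ factors $E_b-1$. Expanding these products writes any element $f$ as
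$$f=\sum_{|U'|\le M}\lambda_{U'}\Phi(U'),\qquad\sum|\lambda_{U'}|\le4^M\|f\|_1 .$$
Take $f=\Phi(U)^{-1}X_w$ and multiply on the left by $\Phi(U)$. For every $U$ with $|U|\le n$, we obtain
$$X_w=\sum_{|U'|\le M}\lambda_{U'}\Phi(UU'),\qquad\sum|\lambda_{U'}|\le H:=(8n)^M. \tag{6}$$

**Construction.** Start with the empty word $U$ and with $G=\nu\,\mathrm{Id}$, where $\nu=1/(2DH^2)$. While some $U'$ of length at most $M$ has $\|\Phi(UU')\|_{G^{-1}}>1$, replace $U$ by $UU'$, mark this prefix, and add $\Phi(U)\Phi(U)^\top$ to $G$.

Each step at least doubles $\det G$. If $N=\lfloor n/M\rfloor$ steps were taken, we would have
$$2^N\le(1+NH^2/\nu)^D\le H^{7D}.$$
This gives $N\le7DM\log_2(8n)\le35Q^3$, since $M\le Q/2$ and $\log_2(8n)\le5Q$. But $N\ge2Q^6$. So the procedure stops earlier, with $|U|\le n$.

When it stops, (6) gives $\|X_w\|_{G^{-1}}\le H$ for every $w$. Hence $\operatorname{tr}G^{-1}\le DH^2$, so $G\succeq2\nu\,\mathrm{Id}$. The Gram matrix of the marked prefixes is $G-\nu\,\mathrm{Id}\succeq\nu\,\mathrm{Id}$, and $\nu\ge q^{-Cm^2}$. ∎

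### A.4 Proof of Lemma 4

By dynamic programming, some optimal policy chooses a rule $u_t$ as a function of $t$ and $\sigma_{t-1}$. Let $u$ be the resulting random plan, and let $u_{>t}$ be its part after round $t$. For any function $f$ of the configuration, put
$$D_tf=f(\sigma_t)-(P_{u_t}f)(\sigma_{t-1}).$$
On every sample path, $|D_tf|\le\mathrm{Lip}(f)(|A_t|+C)$ for all $f$. Telescoping the identity $J_{u_{\ge t}}=g_{u_t}+P_{u_t}J_{u_{>t}}$ gives
$$\sum_tr_t-J_u(\sigma_0)=\sum_t\big(r_t-g_{u_t}(\sigma_{t-1})\big)+\sum_tD_tJ_{u_{>t}}. \tag{7}$$

For a fixed plan, the terms on the right are martingale differences. Their second moments are at most $C$ by Lemma 2(a). This proves the variance bound.

For the oracle, the first sum still has mean zero, but $u_{>t}$ depends on the future. By Lemma 2(b), replacing $J$ by $\tilde J$ in the second sum changes its mean by at most $C\delta T$.

For a fixed word $w$ of length $l\le m$, the process $M^w_t=\sum_{i\le t}D_ic_w$ is a martingale. Doob's inequality and Lemma 2(c) give $\mathbb E\max_t|M_t^w|\le CB_lT^{-l}\sqrt T$. Exchanging the order of summation,
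$$\Big|\sum_t\varphi_w(u_{>t})D_tc_w\Big|=\Big|\sum_{t_1<\dots<t_l}M^w_{t_1-1}\prod_ix_{w_i}(u_{t_i})\Big|\le(qT)^l\max_t|M^w_t| .$$
Multiplying by $|\gamma_l|$, taking expectations, and summing over the at most $2q^m$ words gives at most $\Gamma\sqrt T$. ∎

### A.5 Proof of Theorem 1

Let $\varepsilon=h/T$. Set $v_w=h^{|w|}c_w(\sigma_0)$, with $v_w=0$ for the empty word.

**Regression error.** Apply the identity $P_1\cdots P_{t-1}=\mathrm{Id}+\sum_{i<t}P_1\cdots P_{i-1}\Delta_i$ repeatedly. For a plan $u$ of basic rules, this gives
$$J_u-\sum_{1\le|w|\le2m}\varphi_w(u)c_w=\sum_{t_1<\dots<t_{2m+1}}P_{u_1}\cdots P_{u_{t_1-1}}\,c_{u_{t_1}\dots u_{t_{2m+1}}}.$$
Markov operators contract the supremum norm. So if $|u|\le nh\le T$, Lemma 2(c) bounds the right side by $CB_{2m+1}T(n\varepsilon)^{2m}$.

Together with Lemma 4, this shows that each residual $R_i-\langle v,\Phi(U^{(i)})\rangle$ has $L^2$ norm at most $CB_{2m+1}T(n\varepsilon)^{2m}+C\sqrt T$. Lemma 3 then yields
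$$\mathbb E\|\hat v-v\|_2\le q^{Cm^2}B_{2m+1}\big(T\varepsilon^{2m}+\sqrt T\big).$$

**Prediction error.** For $|w|\le m$ we have $|\varphi_w(u)|h^{-|w|}\le(q/\varepsilon)^m$. With Lemma 2(b), this gives
$$\mathbb E\max_u|\hat J_u-J_u(\sigma_0)|\le C\delta T+\Gamma\big(T\varepsilon^m+\varepsilon^{-m}\sqrt T\big).$$

**Cost of the pilot.** The pilot changes the states of at most $Cnh$ nodes in expectation. By Lemma 2(a), this lowers the value of $\hat u$ by at most $Cnh$ in expectation. Omitting at most $nh$ final rounds of $\hat u$ costs at most $Cnh$ more. With Lemma 4, the regret is at most
$$CT(\delta+n\varepsilon)+3\Gamma\big(T\varepsilon^m+\varepsilon^{-m}\sqrt T\big). \tag{8}$$

**Part (a).** Fix $\delta$ and take the weights of Lemma 1(a). Then $m$, $n$ and $\Gamma$ do not depend on $T$. With $h=\lceil T^{1-1/(4m)}\rceil$, the bound (8) is $C\delta T+o(T)$. Now let $\delta$ decrease to zero slowly enough with $T$.

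**Part (b).** Take the weights of Lemma 1(b). Here $B_l\le(Cl)^l$, so $\Gamma\le q^{C_1m^2}$ for some $C_1\ge14$. Let $m$ be the largest integer with $q^{(2C_1+3)m^2}\le T^{1/4}$. If $m=0$, the claimed bound holds for any agent, since $\mathrm{OPT}\le CT$.

Otherwise take $h=\lceil Tq^{-(C_1+3)m}\rceil$. Then $q^{-(C_1+3)m}\le\varepsilon\le q^{-(C_1+2)m}$, and
$$n\varepsilon\le q^{-m},\qquad\Gamma\varepsilon^m\le q^{-m},\qquad\Gamma\varepsilon^{-m}\sqrt T\le T^{3/4}\le Tq^{-m}.$$
So (8) is at most $CTe^{-cm}$, and $m\ge c\sqrt{\log T/\log q}$. ∎

### A.6 Proof of Corollary 1

Divide $[0,1]^d$ into $k^d$ equal cubes and run PILOT with the cube as its context. This coarse environment is local, and it has $q\le ak^d$. Let $V_t$ be its optimal value function from round $t$ on.

First, $\mathrm{Lip}(V_t)\le C$. To see this, start two copies that differ at one node. Drive both with the seed sets that are optimal for the first copy, and with the same cascades. The expected number of disagreeing nodes grows by a factor of at most $1+\kappa/T$ per round. Each such node changes the expected reward of a round by at most $\kappa/T$. The total difference is at most $\kappa e^\kappa$.

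It follows that $|r_t+V_{t+1}(\sigma_t)-V_{t+1}(\sigma_{t-1})|\le C|A_t|$. The cascade law at $y$ is within total variation $\Lambda/k$ of the law of its cube. By Cauchy–Schwarz, the means of this quantity under the two laws differ by at most $C/\sqrt k$. Backward induction shows that $\mathrm{OPT}$ exceeds the coarse optimum by at most $CT/\sqrt k$.

For the first claim, apply Theorem 1(a) and let $k$ grow slowly. For the second, apply Theorem 1(b) with $k=\lceil\exp((\log T)^{1/3})\rceil$. ∎

## B Proof of Lemma 5

Write $\|\cdot\|$ for the supremum norm on $[0,1]$.

**Bernstein coefficients.** Let $Q$ have degree at most $k\le n$, and write $Q(p)=\sum_xb_x\binom nxp^x(1-p)^{n-x}$. We claim that
$$|b_x|\le(n+1)e^{k^2/n}\|Q\|. \tag{9}$$
This is clear for $x\in\{0,n\}$. Otherwise put $r=x/n$ and $p=rz/(1-r+rz)$. Then
$$(1-r+rz)^nQ(p)=\sum_ib_i\binom nir^i(1-r)^{n-i}z^i .$$

For $|z|=1$ we have $|p|+|1-p|=|1-r+rz|^{-1}$, which we write as $\cosh v$ with $v\ge0$. Bernstein's inequality for ellipses states that $|Q(p)|\le e^{kv}\|Q\|$ at such a point. Moreover,
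$$\sup_v\,(kv-n\log\cosh v)=n\,\mathrm{kl}\Big(\frac{1+k/n}2,\frac12\Big)\le\frac{k^2}n,$$
where $\mathrm{kl}$ is the binary relative entropy. So the polynomial in $z$ is bounded by $e^{k^2/n}\|Q\|$ on the unit circle, and the same bound holds for its coefficients. Since $x$ is a mode of $\mathrm{Bin}(n,r)$, its probability is at least $1/(n+1)$. This proves (9).

**The function.** Let $\psi_j=\psi(n_j)$ and $k_j=\sqrt{n_j\psi_j}$. Then $\sum_j\psi_j/k_j=S(\psi)<\infty$. Choose $j_0$ so large that $1\le\psi_j\le n_j$ for $j\ge j_0$ and
$$\sum_{j\ge j_0}\lceil6\psi_j\rceil\,e/k_j\le\pi/12 .$$

For each $j\ge j_0$, take $\lceil6\psi_j\rceil$ independent uniform variables on $[-e/k_j,e/k_j]$. Let $X$ be $5\pi/12$ plus the sum of all these variables. It has a continuous density $\varrho$ supported in $[\pi/3,\pi/2]$. Define $f$ by $f(\sin^2(\xi/2))=\varrho(\xi)$ for $\xi\in[0,\pi]$. Then $f$ is continuous, non-negative and not identically zero, and it vanishes outside $(1/4,1/2)$.

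**The expansion.** At a frequency $k\ge k_j$, each uniform variable of group $j$ has characteristic function of modulus at most $1/e$. So the $k$-th cosine coefficient of $\varrho$ has modulus at most $e^{-6\psi_j}$. Also, $\cos k\xi$ is a polynomial of degree $k$ in $p=\sin^2(\xi/2)$.

Let $Q_{j_0}$ collect the terms of the cosine series with $k\le k_{j_0}$. For $j>j_0$, let $Q_j$ collect those with $k_{j-1}<k\le k_j$. Since $\psi_j\le2\psi_{j-1}$, we have $\|Q_j\|\le n_je^{-3\psi_j}$ for $j>j_0$. The series converges absolutely, so $f=\sum_jQ_j$.

By (9), the Bernstein coefficients of $Q_j$ in degree $n_j$ have modulus at most $\omega_j:=(n_j+1)e^{\psi_j}\|Q_j\|$. Write them as $\omega_jb_{j,x}$, and set $\omega_j=0$ for $j<j_0$. Finally,
$$\sum_{j>j_0}\omega_j(n_j+3)e^{\psi(n_j+3)}\le C\sum_jn_j^3e^{-\psi_j}<\infty,$$
because $\psi_j/j\to\infty$. ∎

## C Proof of Theorem 3

### C.1 An Environment with Social Reinforcement

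Let $m\ge2$ be a power of two with $m=O(\sqrt{\log T})$. Take $G=\lfloor T/(2m)\rfloor$ complete binary trees, each with $m$ leaves. In each round, every node *wakes* independently with probability $1/T$.

- A leaf that wakes for the first time becomes *informed* and records the current seed set.
- An uninformed internal node that wakes while both its children are already informed becomes informed and copies their records.
- When the root becomes informed, the tree *completes*. The root is then activated with a probability that depends on the $m$ records. No other activations occur.

The footprint consists of the waking nodes and their children. There are at most $T$ nodes, and a node is in the footprint only if it or its parent wakes. So (1) holds with the stated $\Lambda$. Completion times do not depend on the agent.

Assign consecutive windows of $\lfloor T/(2(i+1)^2)\rfloor$ rounds to the heights $i=0,\dots,\log_2m$, starting with the leaves. A tree completes if each of its nodes wakes in the window of its height. This has probability at least
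$$\prod_i\big(8(i+1)^2\big)^{-m2^{-i}}\ge e^{-Cm}. \tag{10}$$

### C.2 Part (a)

Give the seed sets signs as in Section 5.1, and draw a uniform sign $\eta$. A root is activated exactly when the record of its first leaf has sign $\eta$. The oracle activates the root of every tree that completes.

Let $T_1=\lfloor T^{1-1/m}/4\rfloor$. The probability that some tree completes by round $T_1$ is at most $G(T_1/T)^m\le1/4$. For a given tree, consider four independent events:

- its first leaf wakes by round $T_1$;
- each of its other nodes wakes in its window;
- its root does not wake by round $T_1$;
- no other tree completes by round $T_1$.

Their intersection has probability at least $c(T_1/T)e^{-Cm}$. On it, the tree completes, and the agent has seen no activation when the first leaf makes its record. That record is therefore wrong with probability $1/2$.

The regret is thus at least $cGT^{-1/m}e^{-Cm}$. Take $m$ of order $\sqrt{\log T}$. ∎

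### C.3 Part (b)

By making some seed sets behave identically, we may assume $\log T\le a\le T^{1/100}$. Let $r=\lceil\sqrt{10\log T/\log a}\rceil$, and let $m$ be the power of two in $[48r,96r)$. For large $T$ we have $m^2\le a$ and $a^{r+1}\le\sqrt T$. The number of $m$-element sets $W$ of seed sets is then $N=\binom am\ge a^{m/2}$.

**The prior.** Draw $W^*$ uniformly. Draw $\zeta\in\mathbb R^N$ from $\mathcal N(e_{W^*}/4,\ a^{-m/8}\mathrm{Id})$, where $e_{W^*}$ is a coordinate vector. If the records of a tree are distinct and form the set $W$, its root is activated with probability $1/2+\zeta_W$, clipped to $[0,1]$. Otherwise the probability is $1/2$.

Suppose the oracle plays i.i.d. uniform elements of $W^*$. The leaves of a tree first wake in distinct rounds, except with probability at most $m^2/T$. By (10) and $m!/m^m\ge e^{-m}$, a tree completes with set $W^*$ with probability at least $p_*=e^{-C_2m}$.

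Call $\zeta$ *good* if $\|\zeta-e_{W^*}/4\|_\infty\le p_*/32$. Since $a\to\infty$, a Gaussian tail bound shows that $\zeta$ is good except with probability $o(p_*)$.

Let $X$ be the fraction of the $G$ trees that complete with set $W^*$ under the agent. For good $\zeta$, the regret is at least
$$G\big(p_*/4-p_*/16-\mathbb E[X\mid\zeta,W^*]/4\big).$$
It therefore suffices to prove $\mathbb EX=o(p_*)$.

**The observations.** Condition on the completion times, the contexts and the agent's randomness. The wake-up histories of the trees remain independent. Order the completed trees by completion time.

For the $i$-th tree, let $\pi_i(W)$ be the probability that its set is $W$, given its completion time and treating the seed sequence as fixed. The vector $\pi_i$ is determined by the outcomes of the earlier trees. For good $\zeta$, given these outcomes, the $i$-th root is activated with probability $1/2+\langle\pi_i,\zeta\rangle$. Also, $X$ has the same mean as $G^{-1}\sum_i\pi_i(W^*)$, which lies in $[0,1]$.

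Except with probability $T^{-2}$, every completion time that occurs has probability at least $T^{-4}$. Assume this from now on.

**The observations nearly have low rank.** We claim that, for every seed sequence, all the $\pi_i$ lie within distance $T^{-6}$ of one subspace of dimension at most $a^{m/8}$.

Cut the campaign into at most $a^{r+2}$ intervals of at most $\lfloor Ta^{-r-1}\rfloor$ rounds. A tree has more than $r$ wake-ups in a given interval with probability at most $(2ma^{-r-1})^{r+1}\le T^{-10}$.

A *pattern* is an ordered list of between $1$ and $r$ wake-ups. Each is labeled by its node, the current seed set, and whether it is simultaneous with the previous one. There are at most $\sum_{i=1}^r(4ma)^i\le a^{2r+1}$ patterns.

For each interval and pattern, define a vector indexed by $W$. Its entry is the probability that the pattern, applied to the random state of a tree at the start of the interval, completes the tree in its last round with set $W$.

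The wake-ups in an interval are independent of the state at its start. So for $t$ in the interval, the vector $\big(\Pr[\text{completion at }t\text{ with set }W]\big)_W$ is a linear combination of these vectors, up to $\ell_1$ error $T^{-10}$. Dividing by the probability of completion at $t$ proves the claim, because $a^{3r+3}\le a^{m/8}$.

**The information bound.** Consider the Gaussian observations $Z_i=\langle\pi_i,\zeta\rangle+T^{-2}\xi_i$, with $\xi_i$ independent standard normal. Give the agent coins of bias $1/2+Z_i$, clipped to $[0,1]$, in place of the activations. For good $\zeta$, this changes the law of its observations by at most $1/T$ in total variation.

Let $\mathbb P_W$ be the law of this experiment given $W^*=W$, and let $\mathbb P_0$ be its law when $\zeta$ is centered. Let $\Pi$ be the matrix with rows $\pi_i$.

Given the past, $Z_i$ is Gaussian under both laws. The two variances agree, and both this variance and the difference of the means depend on the past only through $\pi_1,\dots,\pi_i$. The chain rule therefore gives the expectation of the formula for a fixed design:
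$$\mathrm{KL}(\mathbb P_0\|\mathbb P_W)=\tfrac1{32}\,\mathbb E_0\Big[\Pi^\top\big(a^{-m/8}\Pi\Pi^\top+T^{-4}\mathrm{Id}\big)^{-1}\Pi\Big]_{WW}.$$

The trace of this matrix is $\sum_is_i^2/(a^{-m/8}s_i^2+T^{-4})$, where the $s_i$ are the singular values of $\Pi$. The largest $a^{m/8}$ of them contribute at most $a^{m/4}$. By the claim, the squares of the others sum to at most $T\cdot T^{-12}$, so they contribute at most $1$.

The average divergence over $W$ is thus at most $a^{-m/4}$. By Pinsker's inequality, the average total variation is at most $a^{-m/8}$.

Under $\mathbb P_0$, the average over $W$ of $G^{-1}\sum_i\pi_i(W)$ is at most $1/N$. Collecting the errors,
$$\mathbb EX\le1/N+a^{-m/8}+2/T+o(p_*)=o(p_*).$$
The regret is therefore at least $cGp_*$, which proves (b). ∎

### C.4 Part (c)

We use two priors with matching moments. Let $m=\lceil\sqrt{\log T/\log\log T}\rceil$. Consider the two laws that put mass $2^{1-m}\binom mi$ at $i/m$, one for even $i$ and one for odd $i$. Their moments of order below $m$ agree.

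Differentiate $\sum_i(-1)^i\binom mie^{-ix/m}=(1-e^{-x/m})^m$ at $x=1$. This shows that the means of $\lambda e^{-\lambda}$ under the two laws differ by
$$\Delta=2^{1-m}e^{-1/m}(1-e^{-1/m})^{m-1}\ge(4m)^{-m}.$$
Name the laws $\mu_\pm$ so that these means are $b\pm\Delta/2$.

**The environment.** Influencer 1 has $T$ nodes, with rates $\lambda_j$ drawn i.i.d. from $\mu_+$ or from $\mu_-$. In either context it activates node $j$ with probability $\lambda_j/T$.

One context is *rare* and has probability $\Delta/16$. In that context, influencer 2 activates each of its own $T^2$ nodes with probability $b/T^2$. In the other context it activates nobody. All these environments satisfy (1).

**The regret.** Let $F_\pm(n)=T\int(1-(1-\lambda/T)^n)\,d\mu_\pm$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the reach of influencer 1 after $n$ selections differs from $F_\pm(n)$ by an amount whose supremum over $n$ has mean $O(\sqrt T)$.

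Let $N$ be the number of rare rounds, and let $N_2$ be the number of them given to influencer 2. The agent earns at most $\mathbb E[F_\pm(T-N_2)+bN_2]+O(\sqrt T)$.

Except with probability $1/T$, we have $N\le\Delta T/8$. For $(1-\Delta/8)T\le n\le T$, the increments of $F_+$ are at least $b+\Delta/4$, and those of $F_-$ are at most $b-\Delta/4$.

Under $\mu_+$, compare with never using influencer 2. Under $\mu_-$, compare with using it in all rare rounds, which loses only $O(1)$ to repeats in its audience. The two Bayesian regrets sum to at least
$$\tfrac\Delta4\big(\mathbb E_+N_2+\mathbb E_-[N-N_2]\big)-O(\sqrt T). \tag{11}$$

**Indistinguishability.** Let $T_1=\lfloor T^{1-1/m}/4\rfloor$. The activations of one node in the first $T_1$ selections of influencer 1 have law
$$\int\big(\delta_0+\tfrac\lambda T(\delta_1-\delta_0)\big)^{\otimes T_1}d\mu_\pm(\lambda).$$
The coefficient of $\lambda^l$ in the integrand has total mass at most $(2T_1/T)^l/l!$, and the terms with $l<m$ agree under the two priors. Summing over the $T$ nodes, the observations of the first $T_1$ rounds are within total variation $T(2T_1/T)^m\le1/2$.

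So in each of these rounds, given that its context is rare, the probabilities of the wrong choice under the two priors sum to at least $1/2$. Hence (11) is at least $\Delta^2T_1/128-O(\sqrt T)$. This is at least $T\exp(-C\sqrt{\log T\log\log T})$. ∎
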